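# Instance-Optimal Wasserstein Embedding for Multisets and Measures of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a continuous embedding of *all* probability distributions on a ball in $\mathbb R^d$ into a Euclidean space of dimension $O(Nd\log^3(Nd))$. Every distribution can be recovered from its embedding, in $p$-Wasserstein distance, to within $O(\sqrt{\log N})$ times the error of its best $N$-point approximation. For any fixed $\eta>0$, multiplying the dimension by $N^\eta$ makes this factor a constant.

There is no assumption on the number of input points, their weights or their separation. The dimension is optimal up to the logarithms, since injectivity on $N$-point distributions alone requires $N(d+1)-1$ coordinates. As a consequence, we determine the best accuracy of $m$-dimensional continuous embeddings on distributions of intrinsic dimension $s$. It is $(d/m)^{1/s}$ up to logarithmic factors, and one embedding attains it for all $s$.

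We also prove that sum-pooling and the Fourier Sliced-Wasserstein embedding admit no finite recovery factor, whatever their dimension.

## 1 Introduction

Models for point clouds and other unordered data usually begin by mapping their input to a vector of fixed length. Whatever this map discards is lost to all later layers. It is therefore important to know how much of a multiset, or of a distribution, a continuous map into $\mathbb R^m$ can retain.

The question is well understood for inputs with at most $N$ points in $\mathbb R^d$. Sum-pooling can be injective on them with $m=O(Nd)$ (Amir et al., 2023). The Fourier Sliced-Wasserstein (FSW) embedding of Amir & Dym (2025) is injective on weighted inputs with $m=2Nd+2N-1$, and is also bi-Lipschitz on multisets.

Often, however, the input has far more points than the embedding has coordinates. Examples are a densely sampled surface, a large population of cells, or a continuous distribution. Injectivity is then impossible. Still, a vector long enough to hold $N$ points might describe *any* input about as well as the best $N$ points do. In approximation theory, guarantees of this type are called *instance optimality* (Cohen et al., 2009).

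Let $\Omega$ be the closed unit ball of $\mathbb R^d$ and $\mathcal P(\Omega)$ the set of probability distributions on it. Let $e_N(\mu)$ be the $p$-Wasserstein distance from $\mu$ to the nearest distribution with at most $N$ support points.

**Definition.** An embedding $E:\mathcal P(\Omega)\to\mathbb R^m$ has *ratio* $\alpha$ if some *decoder* $D:\mathbb R^m\to\mathcal P(\Omega)$ satisfies
$$
\mathcal W_p\big(\mu,D(E(\mu))\big)\le \alpha\, e_N(\mu)\qquad\forall\mu\in\mathcal P(\Omega). \tag{1}
$$

Injectivity on $N$-point distributions is the case $e_N(\mu)=0$ of (1). A discontinuous embedding can reach $\alpha=1$ by storing an optimal clustering of $\mu$. But optimal clusterings jump as the input varies, while the embeddings used in gradient-based learning are continuous.

**Main goal.** Find a continuous embedding with a small ratio, whose dimension is close to the one needed for injectivity alone.

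**Main results.** We prove the following for all $N\ge2$, $d\ge1$ and $1\le p<\infty$.

1. **Recovery of all distributions:** There is a Lipschitz embedding with a continuous decoder, dimension $O(Nd\log^3(Nd))$ and ratio $O(\sqrt{\min\{d,\log N\}})$. Like the FSW embedding, it is bi-Lipschitz on multisets of size at most $N$ (Theorem 4.1).
2. **Constant ratio:** Dimension $O(dN^{1+\eta}\log^3(Nd))$ allows ratio $O(\eta^{-1/2})$, and dimension $O(Nd)$ allows ratio $O(d)$ (Theorem 4.1).
3. **Optimal rates:** On distributions of intrinsic dimension $s$, our embedding has error $(d/m)^{1/s}$ up to logarithmic factors. No continuous embedding has a better rate (Corollary 4.2).
4. **Limits of existing methods:** Sum-pooling and the FSW embedding have no finite ratio in any dimension (Theorem 4.3). Continuous clustering into $O(N)$ points loses a factor $\Omega(\min\{N,d\})$ (Proposition 4.4).

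The constants in items 1 and 2 are absolute. These are existence results, and we do not give an efficient algorithm for the embedding.

## 2 Problem setting

We first fix notation and then review the closest earlier work.

### 2.1 Theoretical background

**Multisets and distributions.** For $X\subseteq\mathbb R^d$, let $\mathcal P_{\le N}(X)$ be the distributions supported on at most $N$ points of $X$. A multiset is identified with the uniform distribution on its elements. Any bounded domain can be rescaled to lie in $\Omega$. Balls $B(x,r)$ are closed, $\log$ has base 2, and $c,C$ denote positive absolute constants.

**Wasserstein distance.** The distance $\mathcal W_p(\mu,\nu)$ is the minimum of $(\mathbb E\|U-V\|^p)^{1/p}$ over random vectors $U\sim\mu$, $V\sim\nu$. It makes $\mathcal P(\Omega)$ a compact space with the weak topology, and $\nu\mapsto\mathcal W_p^p(\mu,\nu)$ is convex. The function $e_N$ is 1-Lipschitz and at most 1. For $p=2$, its square is the optimal $N$-means cost.

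**Sparse vectors.** In a Vandermonde matrix with $2K$ rows and distinct nodes, any $2K$ columns are independent. Hence vectors of any fixed length with at most $K$ nonzero entries are encoded injectively by $2K$ linear measurements. We call this the *Vandermonde encoding*.

### 2.2 Existing embedding methods

Sum-pooling maps $\mu$ to $\int F\,d\mu$, for a function $F:\Omega\to\mathbb R^m$. A coordinate of the FSW embedding is
$$
2(1+\xi)\int_0^1 q_{v^T\mu}(t)\cos(2\pi\xi t)\,dt,
$$
where $q_{v^T\mu}$ is the quantile function of the projection of $\mu$ on a unit vector $v$. This coordinate is $2(1+\xi)$-Lipschitz for $\mathcal W_p$. We use the following result of Amir & Dym (2025, Theorem 4.1 and Corollary 4.3). For almost every choice of $2Nd+2N-1$ pairs $(v,\xi)$, the resulting map $E^{\rm FSW}$ is injective on $\mathcal P_{\le N}(\mathbb R^d)$ and bi-Lipschitz on multisets of size at most $N$. Dym et al. (2025) give explicit distortion bounds for related sorting embeddings, again for inputs of bounded size.

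The closest guarantees of the form (1) are due to Indyk & Price (2011). They treat $p=1$ and measures on a finite planar grid, using linear sketches whose length grows with the grid resolution. In higher dimension, Gribonval et al. (2021) obtain guarantees for clustering from about $N^2d$ random Fourier features, with a separation condition on the centers. Theorem 4.3 shows that linear sketches need restrictions of this kind. In Hilbert spaces, Cohen et al. (2022) build nonlinear encoders whose dimension is proportional to the metric entropy. For $N$-point distributions, that entropy tends to infinity as the accuracy improves.

One could also cluster the input continuously and embed the result. Lipschitz clustering of finite sets in the Hausdorff metric is studied by Akofor & Kovalev (2020) and Kovalev (2026), with constants that grow with the cardinality. Proposition 4.4 shows that in high dimension, clustering into $O(N)$ points cannot give our result.

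## 3 Proposed method

We first work at a single accuracy $\varepsilon>0$, on the compact set
$$
Y_\varepsilon=\{\mu\in\mathcal P(\Omega): e_N(\mu)\le\varepsilon\}.
$$
We approximate each $\mu\in Y_\varepsilon$ by roughly $Nd$ atoms taken from a *fixed finite set*. Only the weights of these atoms vary, so each costs two coordinates in the Vandermonde encoding, regardless of $d$. The difficulty is to choose the atoms continuously. This takes three steps.

**Step 1: fractional centers.** Centers are easy to choose continuously if they may be split into fractions. The next lemma does so, using a variant of the radius function of Mettu & Plaxton (2003).

**Lemma 3.1.** (Proof in Appendix A.1) *There are finite sets $X\subset\Omega$ and $J\subset\mathbb Z$, and for each $\mu\in Y_\varepsilon$ a function $r_\mu:\Omega\to(0,\infty)$ and nonnegative measures $(\lambda_{\mu,j})_{j\in J}$ on $X$, with the following properties. Call a site $(y,j)\in X\times J$ **heavy** for $\mu$ if $\lambda_{\mu,j}(B(y,2^j))\ge1$.*

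1. *The weights of $\lambda_{\mu,j}$ are continuous in $\mu$, and $\sum_j\lambda_{\mu,j}(X)\le16N$.*
2. *$\|r_\mu\|_{L^p(\mu)}\le3\varepsilon$.*
3. *For every $x\in\Omega$ there is a heavy site $(y,j)$ with $\|x-y\|\le33r_\mu(x)$ and $2^j\le32r_\mu(x)$.*

It thus suffices to place an atom near every heavy site.

**Step 2: a short code that locates the heavy sites.** Fix $\eta\in[1/\log N,1]$, and set
$$
\gamma=\frac{N^{-\eta/2}}{14},\qquad n=\Big\lfloor\frac{512N}{\gamma^2}\Big\rfloor+1,\qquad L=\frac{256\,d\log(20nd)}{\gamma},\qquad R=1+\min\Big\{8\sqrt d,\frac{50}{\sqrt\eta}\Big\}. \tag{2}
$$
We attach to each point a set of *probes*. Nearby points share many probes, while the points of any small separated set share few. The construction uses random balls, as in the locality-sensitive hashing of Andoni & Indyk (2006). Its last property is an expansion condition, of the kind used for list recovery in group testing (Indyk et al., 2010).

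**Lemma 3.2.** (Proof in Appendix A.2) *There are a set $\Xi$ and finite subsets $A(x)\subset\Xi$, for $x\in\mathbb R^d$, such that:*

1. *$|A(x)|\le2L$ for all $x$.*
2. *$|A(x)\cap A(y)|\ge\gamma L$ whenever $\|x-y\|\le1$.*
3. *If $Z\subset\mathbb R^d$ has at most $n$ points, pairwise more than $R$ apart, then*
$$
\sum_{x\in Z}\Big|A(x)\cap\bigcup_{y\in Z\setminus\{x\}}A(y)\Big|\le\frac{\gamma L|Z|}{4}.
$$

Our code records the probes that receive substantial mass from the fractional centers. Many distributions may share a code. We will show that all their heavy sites together can be covered by fewer than $n$ centers, after a dilation by $R$.

**Step 3: choosing centers from the code.** The code lies in some $\mathbb R^M$. Gluing local choices of $n$ centers over $\mathbb R^M$ in the usual way requires $n(M+1)$ centers, which is quadratic in $N$. The next lemma replaces this product by a sum, up to logarithms. It combines the shifted grids of Kolmogorov (1957) with the Lovász local lemma.

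**Lemma 3.3.** (Proof in Appendix A.3) *Let $M,n\ge1$. To each vertex $v$ of a finite graph assign a compact set $F_v\subset\mathbb R^M$. Suppose that for every $z$, each independent subset of $\{v:z\in F_v\}$ has size at most $n$. Then there are open sets $U_v\subset\mathbb R^M$ such that:*

1. *Every $z$ lies in at most $C(M+n)\log(M+n)\log(2n)$ of them.*
2. *If $z\in F_v$, then $z\in U_u$ for some vertex $u$ at graph distance at most 2 from $v$.*

The three steps give the following approximation theorem.

**Theorem 3.4.** (Proof in Appendix A.4) *For every $\varepsilon>0$ there are a finite set $X_\varepsilon\subset\Omega$ and a map $Q_\varepsilon:Y_\varepsilon\to\mathcal P_{\le K}(X_\varepsilon)$, whose weights are Lipschitz functions of the input, such that*
$$
\mathcal W_p(\mu,Q_\varepsilon(\mu))\le300R\varepsilon\qquad\forall\mu\in Y_\varepsilon .
$$
*Here $R$ is as in (2) and $K\le C\,dN^{1+\eta}\log^3(Nd)$ does not depend on $\varepsilon$. The statement also holds with $R=d$ and $K=64N(d+1)$.*

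**The embedding.** It remains to combine the accuracies. For integers $k\ge-1$, let $\psi_k(t)=(1-|\log t+k+1|)_+$, with $\psi_k(0)=0$. These functions are Lipschitz and sum to 1 on $(0,1]$, and $\psi_k$ is positive exactly on $(2^{-k-2},2^{-k})$.

Let $H_k(\mu)\in\mathbb R^{2K}$ be $\psi_k(e_N(\mu))$ times the Vandermonde encoding of the weights of $Q_{2^{-k}}(\mu)$, and put $H_k=0$ outside $Y_{2^{-k}}$. Each $H_k$ is bounded and Lipschitz. Choose $c_k>0$ so that the Lipschitz constants of the maps $c_kH_k$ are summable, and define
$$
E(\mu)=\Big(E^{\rm FSW}(\mu),\ e_N(\mu),\ \sum_{k\text{ even}}c_kH_k(\mu),\ \sum_{k\text{ odd}}c_kH_k(\mu)\Big). \tag{3}
$$
The output dimension is $2N(d+1)+4K$.

## 4 Theoretical results

We begin with the recovery guarantee.

**Theorem 4.1.** *Let $N\ge2$, $d\ge1$, $1\le p<\infty$ and $\eta\in[1/\log N,1]$. There are a Lipschitz embedding $E:\mathcal P(\Omega)\to\mathbb R^m$ and a continuous decoder satisfying (1), with*
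$$
m\le C\,dN^{1+\eta}\log^3(Nd),\qquad \alpha\le C\min\{\sqrt d,\ \eta^{-1/2}\}.
$$
*The embedding is bi-Lipschitz on multisets of size at most $N$. The same holds with $m\le CNd$ and $\alpha\le Cd$. Conversely, every continuous embedding with a finite ratio has $m\ge N(d+1)-1$.*

The choice $\eta=1/\log N$ gives $N^\eta=2$, and hence the first of our main results.

*Proof.* The map (3) is Lipschitz, and it inherits its lower Lipschitz bound on multisets from $E^{\rm FSW}$. Put $Q(\mu)=\mu$ if $e_N(\mu)=0$, and otherwise
$$
Q(\mu)=\sum_k\psi_k(e_N(\mu))\,Q_{2^{-k}}(\mu).
$$
Every nonzero term has $2^{-k}<4e_N(\mu)$. Theorem 3.4 and convexity therefore give
$$
\mathcal W_p(\mu,Q(\mu))\le1200R\,e_N(\mu).
$$
The map $Q$ is continuous where $e_N>0$, and this inequality gives continuity where $e_N=0$.

Next, $E(\mu)$ determines $Q(\mu)$. If $e_N(\mu)=0$, this follows from the injectivity of $E^{\rm FSW}$. Otherwise the numbers $\psi_k(e_N(\mu))$ are known, and at most one of each parity is nonzero. The last two blocks of (3) then determine the corresponding measures $Q_{2^{-k}}(\mu)$.

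Thus $Q=D\circ E$ for a map $D$ on the image of $E$. Since $\mathcal P(\Omega)$ is compact, this image is closed and $D$ is continuous. By Dugundji (1951), a continuous map from a closed subset of a metric space into a convex subset of a locally convex space extends continuously, with values in that convex set. This extends $D$ to $\mathbb R^m$.

For the converse, a finite ratio forces injectivity on $\mathcal P_{\le N}(\Omega)$. This space contains a homeomorphic copy of an open subset of $\mathbb R^{N(d+1)-1}$, so the bound follows from invariance of domain. ∎

In particular, for every 1-Lipschitz $f:\mathcal P(\Omega)\to\mathbb R$, the continuous function $\Phi=f\circ D$ satisfies $|f(\mu)-\Phi(E(\mu))|\le\alpha e_N(\mu)$ on inputs of every size.

Next, consider distributions of low intrinsic dimension. For $s>0$, let
$$
\mathcal M_s=\{\mu\in\mathcal P(\Omega): e_l(\mu)\le l^{-1/s}\text{ for all } l\ge1\}.
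$$
Up to rescaling, this class contains every distribution whose support can be covered by $O(\rho^{-s})$ balls of radius $\rho$, for all $\rho\le1$. The support is not known in advance.

**Corollary 4.2.** (Proof in Appendix A.5) *For each $m\ge2$ there is one continuous pair $E,D$ of dimension $m$ such that, for all $s>0$,*
$$
\sup_{\mu\in\mathcal M_s}\mathcal W_p\big(\mu,D(E(\mu))\big)\le C\sqrt{\log m}\,\Big(\frac{Cd\log^3m}{m}\Big)^{1/s}.
$$
*If $s$ is an integer and $1\le s\le d\le m$, then for every continuous $E:\mathcal P(\Omega)\to\mathbb R^m$ and every decoder, this supremum is at least $c\,s^{-1/2}(d/m)^{1/s}$.*

One may ask whether the existing embeddings satisfy (1) once their dimension is large enough. They do not. Our proof uses two-point distributions at many scales, an idea from the impossibility theorem of Amir & Dym (2025, Theorem 4.4).

**Theorem 4.3.** (Proof in Appendix A.6) *Let $N\ge2$ and $m\ge1$. Let $E$ be either $\mu\mapsto\int F\,d\mu$, with $F:\Omega\to\mathbb R^m$ bounded and measurable, or an FSW embedding with any $m$ parameter pairs. Then $E$ has no finite ratio.*

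Finally, the number of atoms in Theorem 3.4 is not an artifact of fixing their positions. The next bound applies to freely moving atoms. Circles were used earlier as obstructions to clustering by Akofor & Kovalev (2020).

**Proposition 4.4.** (Proof in Appendix A.6) *Let $d\ge2$ and $\alpha\ge1$. If a continuous map $Q:\mathcal P(\Omega)\to\mathcal P_{\le K}(\mathbb R^d)$ satisfies $\mathcal W_p(\mu,Q(\mu))\le\alpha e_N(\mu)$ for all $\mu$, then $\alpha\ge c\min\{N,Nd/K\}$.*

So for $\alpha<cN$, clustering needs $K\ge cNd/\alpha$ points. Applying the FSW injectivity theorem to that many points requires dimension at least of order $Nd^2/\alpha$.

## 5 Conclusion

Up to logarithmic factors, the dimension needed to distinguish $N$-point distributions also suffices to describe every distribution as well as $N$ points can. The bound on the input size in the theory of multiset embeddings can thus be replaced by an error term that adapts to the input.

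Three questions remain open. We do not know whether a ratio bounded by an absolute constant is possible in dimension $Nd\log^{O(1)}(Nd)$. We have no efficient implementation of (3). We also give no explicit modulus of continuity for the decoder. A Lipschitz decoder is ruled out by Theorem 4.4 of Amir & Dym (2025), so Hölder bounds are the natural next target.

## A Proofs

Appendices A.1–A.3 prove the three lemmas and can be read independently. Appendix A.4 combines them. Appendices A.5 and A.6 contain the remaining proofs for Section 4.

### A.1 Fractional centers

*Proof of Lemma 3.1.* Put $\tau=\varepsilon N^{-1/p}$. For $x\in\Omega$, consider the function
$$
t\mapsto\big\|(t-\|x-\cdot\|)_+\big\|_{L^p(\mu)},\qquad t\ge0.
$$
It lies between $t-2$ and $t$, is strictly increasing where positive, and is jointly continuous in $(t,x,\mu)$. It therefore equals $\tau$ at a unique $t=r_\mu(x)\in[\tau,\tau+2]$, which is continuous in $(x,\mu)$. By the triangle inequality, $r_\mu$ is 1-Lipschitz. We write $r$ for $r_\mu$ when $\mu$ is fixed. The definition gives
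$$
r(x)^p\,\mu(B(x,r(x)))\ge\tau^p. \tag{4}
$$

**Size of the radii.** Choose a set $S$ of at most $N$ points with $\|\operatorname{dist}(\cdot,S)\|_{L^p(\mu)}\le\varepsilon$. If $a\in S$ is nearest to $x$, then
$$
r(x)\le r(a)+\|x-a\|\le(r(a)-\|x-a\|)_++2\|x-a\|.
$$
Integrating over the Voronoi cells of $S$ shows that the first term has $L^p(\mu)$-norm at most $N^{1/p}\tau=\varepsilon$. This proves part 2.

**Packing.** Any pairwise disjoint family of balls $B(x,2r(x))$ has at most $2N$ members. Indeed, at most $N$ members meet $S$. By (4), each other member contributes at least $\tau^p=\varepsilon^p/N$ to $\int\operatorname{dist}(\cdot,S)^p\,d\mu$.

**The measures.** Let $X$ be a finite $\tau$-net of $\Omega$. For $\mu_0\in Y_\varepsilon$, scan $X$ in increasing order of $r_{\mu_0}$, and keep $x$ if $B(x,2r_{\mu_0}(x))$ misses the balls kept so far. This gives a set $S_{\mu_0}$ of at most $2N$ points, with $\operatorname{dist}(x,S_{\mu_0})\le4r_{\mu_0}(x)$ for all $x\in X$.

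For $\mu$ in a neighborhood of $\mu_0$, these distances are at most $8r_\mu(x)$. Take a finite cover of $Y_\varepsilon$ by such neighborhoods, and average the counting measures of the sets $S_{\mu_0}$ with a subordinate partition of unity. We obtain measures $\lambda_\mu$ on $X$, continuous in $\mu$, with
$$
\lambda_\mu(X)\le2N,\qquad \lambda_\mu(B(x,8r_\mu(x)))\ge1\quad\forall x\in X. \tag{5}
$$
Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[1/32,2]$ and to 0 outside $(1/64,4)$. Define $\lambda_{\mu,j}=\chi(2^{-j}r_\mu)\,\lambda_\mu$. Since $\tau\le r_\mu\le\tau+2$, only a fixed finite set $J$ of indices occurs. Each point of $X$ contributes to at most eight indices, which proves part 1.

**Heavy sites.** Given $x\in\Omega$, start from a point $y\in X$ within $\tau\le r(x)$ of $x$, so that $r(y)\le2r(x)$. While some $y'\in X\cap B(y,8r(y))$ has $r(y')<r(y)/2$, replace $y$ by $y'$. The radii decrease geometrically, so the process stops at a point with $r(y)\le2r(x)$ and $\|x-y\|\le33r(x)$.

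Choose $j$ with $2^{j-1}<8r(y)\le2^j$. Then $2^j\le32r(x)$. On $X\cap B(y,8r(y))$ we have $r(y)/2\le r\le9r(y)$, and hence $\chi(2^{-j}r)=1$. By (5), the site $(y,j)$ is heavy. ∎

### A.2 Probes

*Proof of Lemma 3.2.* Put
$$
\rho=\max\Big\{4,\ 2\sqrt{d/(\eta\ln N)}\Big\}.
$$
Since $\eta\ln N\ge\ln2$, we have $\rho\le4\sqrt d$. From (2) we also have $10^5\le n\le N^{19}$ and $1/\gamma\le n$.

**Intersections of balls.** Let $\omega(t)$ be the fraction of its volume that a ball of radius $\rho$ shares with a translate at distance $t$. We claim that
$$
\omega(t)\ge2\gamma\quad(t\le2),\qquad\qquad \omega(t)\le n^{-4}\quad(t>R-1). \tag{6}
$$

One coordinate of a uniform point in the unit ball has density $\kappa_d(1-u^2)^{(d-1)/2}$, where $\kappa_d\ge\sqrt{d/2\pi}$. The number $\omega(2)$ is twice its integral over $[1/\rho,1]$. Restrict this integral to an initial interval of length $1/(4\sqrt d)$. There $u\le1/2$, so $1-u^2\ge e^{-2u^2}$, and also $u^2\le2/\rho^2+1/(8d)$. Hence
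$$
\omega(2)\ge\tfrac16e^{-2d/\rho^2-1/8}\ge\tfrac17N^{-\eta/2}=2\gamma .
$$
This proves the first bound, since $\omega$ is nonincreasing.

For the second bound, we may assume $t\le2\rho$. Then $t>50/\sqrt\eta$ and $\rho>4$. The intersection lies in a ball of radius $\sqrt{\rho^2-t^2/4}$, so
$$
\omega(t)\le e^{-dt^2/(8\rho^2)}=N^{-\eta t^2/32}\le N^{-76}\le n^{-4}.
$$

**The random construction.** Let $\Gamma=d^{-1/2}\mathbb Z^d$ and $P=20n\sqrt d$. The lattice $\Gamma$ has $G=(20nd)^d$ classes modulo $P\mathbb Z^d$, and $\gamma L=256\log G$. Take a Poisson process on $\mathbb R^d/P\mathbb Z^d$ with an average of $L$ points per ball of radius $\rho$, and let $\Xi\subset\mathbb R^d$ be its periodic lift. The number of points of $\Xi$ in a set of diameter less than $P$ is a Poisson variable.

For each $x$, fix a point $\bar x\in\Gamma$ with $\|x-\bar x\|\le1/2$, and set
$$
A(x)=\Xi\cap B(\bar x,\rho).
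$$
By the Chernoff bounds and (6), part 1 fails for a given lattice point with probability at most $e^{-L/3}\le G^{-4}$. Likewise, two given lattice points at distance at most 2 share fewer than $\gamma L$ probes with probability at most $e^{-\gamma L/4}\le G^{-4}$. Up to periodicity, there are $G$ points and at most $G^2$ pairs to check.

Call a set $Z\subset\Gamma$ *admissible* if it has at most $n$ points, pairwise more than $R-1$ apart. Let $O(Z)$ be the number of probes that lie in at least two of the balls $B(x,\rho)$, $x\in Z$. Put $\beta=\gamma L/(64\log n)$. We also require that
$$
O(Z)\le\beta|Z|\qquad\text{for every admissible } Z. \tag{7}
$$
Both sides are additive over the connected components of the union of the balls. So we may assume that this union is connected, and then its diameter is at most $2\rho n<P/2$. Up to periodicity, there are at most $G^k$ such sets of size $k$. For each of them, $O(Z)$ is Poisson with mean at most $Lk^2n^{-4}$. Therefore
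$$
\Pr[O(Z)\ge\beta k]\le\Big(\frac{eLk^2n^{-4}}{\beta k}\Big)^{\beta k}\le\Big(\frac{64e\log n}{n^2}\Big)^{\beta k}\le n^{-\beta k}=G^{-4k}.
$$
The total failure probability is at most $G^{-3}+G^{-2}+\sum_{k\ge1}G^{-3k}<1$. Fix an outcome that satisfies parts 1 and 2, as well as (7).

**Counting with multiplicity.** Rounding a set as in part 3 gives an admissible set $Z$ of the same size. For $1\le i\le\log n$, let $O_i$ be the number of probes that lie in at least $2^i$, and fewer than $2^{i+1}$, of its balls.

Form a random subset $Z'$ by keeping each point independently with probability $2^{-i}$. A probe counted by $O_i$ remains in two balls with probability at least $(1-e^{-1/2})^2>1/8$, as one sees by taking two disjoint groups of $2^{i-1}$ balls containing it. Applying (7) to $Z'$ and taking expectations gives $O_i/8\le\beta2^{-i}|Z|$. The sum in part 3 is thus at most
$$
\sum_i2^{i+1}O_i\le16\beta|Z|\log n=\gamma L|Z|/4 .\qquad∎
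$$

### A.3 Choosing centers from the code

We use the symmetric local lemma (Alon & Spencer, 2016, Corollary 5.1.2). Suppose that each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $\Delta$ of the others. If $e\pi(\Delta+1)\le1$, then with positive probability none of them occurs.

*Proof of Lemma 3.3.* Let $T=\lceil C(M+n)\log(M+n)\rceil$, with $C$ large enough that
$$
e\cdot2^n(3/4)^{T-M}\cdot T(2T)^M\le1. \tag{8}
$$
We will construct open sets $U_v$, with every point in at most $T$ of them, such that the compact sets
$$
F'_v=F_v\setminus\bigcup_{\operatorname{dist}(u,v)\le2}U_u
$$
satisfy the hypothesis with $n/2$ in place of $n$. After $\lfloor\log n\rfloor+1$ repetitions, all the remaining sets are empty. Taking the union over the repetitions, for each vertex, then proves the lemma.

**Cubes and cells.** For $\sigma\subset\mathbb R^M$, write $V(\sigma)=\{v:F_v\cap\sigma\ne\emptyset\}$. The sets $F_v$ are compact and finite in number. So there is $h>0$ such that any subfamily meeting a common cube of side $h$ has a common point. Rescale so that $h=1$. Then for each unit cube $q$, the independent subsets of $V(q)$ have size at most $n$.

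For $t=1,\dots,T$, consider the open unit cubes of the grid $\mathbb Z^M+\frac tT(1,\dots,1)$. For each such cube $q$ with $V(q)\ne\emptyset$, fix an independent set $I_q\subset V(q)$ of *maximum size*. Choose $u_q\in I_q$ uniformly at random, independently over the cubes. Let $U_v$ be the union of the cubes with $u_q=v$. Each point lies in at most $T$ of these sets.

A *cell* is a product of $M$ factors, each of which is a point of $T^{-1}\mathbb Z$ or an open interval between consecutive such points. The cells partition $\mathbb R^M$, and each cube contains at most $(2T)^M$ cells. A cell lies in a cube of the $t$-th grid unless one of its factors is a point of $\mathbb Z+t/T$. Each factor excludes at most one $t$, so every cell lies in at least $T-M$ cubes.

Call a cell $\sigma$ *bad* if $V(\sigma)$ contains an independent set of size greater than $n/2$, all of whose vertices have distance greater than 2 from every $u_q$ with $q\supset\sigma$. It suffices to find an outcome with no bad cell. Only finitely many cells have $V(\sigma)\ne\emptyset$.

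**The probability of a bad cell.** Fix such a cell, and reveal the vertices $u_q$, $q\supset\sigma$, one at a time. We maintain an independent set $W\subset V(\sigma)$, initially empty, each of whose vertices is within distance 1 of a revealed vertex. Let $V'$ consist of the vertices of $V(\sigma)$ at distance greater than 1 from $W$.

If $V'$ has no independent set of size greater than $n/2$, then $\sigma$ is not bad, and we declare all remaining steps successful. Otherwise, choose such a set $I\subset V'$ and reveal the next vertex $u_q$. The step is *successful* if $u_q$ is within distance 1 of some vertex of $I$. In that case we add one such vertex to $W$, which remains independent.

The vertices of $I_q$ at distance greater than 1 from $I$ form, together with $I$, an independent subset of $V(q)$. Since $I_q$ has maximum size, there are at most $|I_q|-|I|$ such vertices. The conditional probability of success is therefore at least $|I|/|I_q|>1/2$.

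Let $S$ be the number of successful steps. We have shown that $\mathbb E\,2^{-S}\le(3/4)^{T-M}$. If $\sigma$ is bad, then $S=|W|\le n$. By Markov's inequality,
$$
\Pr[\sigma\text{ is bad}]\le2^n(3/4)^{T-M}.
$$
This event depends only on the cubes containing $\sigma$. Those cubes contain at most $T(2T)^M$ cells in total, including $\sigma$. By (8) and the local lemma, some outcome has no bad cell. ∎

### A.4 Approximation at one accuracy

*Proof of Theorem 3.4.* Use the objects of Lemma 3.1. We will find a finite set $X_\varepsilon\subset\Omega$ and subsets $S(\mu)\subset X_\varepsilon$ such that:

- **(a)** $|S(\mu)|\le K$;
- **(b)** for each $a\in X_\varepsilon$, the set $\{\mu:a\in S(\mu)\}$ is open in $Y_\varepsilon$;
- **(c)** $\operatorname{dist}(y,S(\mu))\le2R\,2^j$ whenever $(y,j)$ is heavy for $\mu$.

**These properties suffice.** By (c) and Lemma 3.1,
$$
\|\operatorname{dist}(\cdot,S(\mu))\|_{L^p(\mu)}\le(33+64R)\cdot3\varepsilon<300R\varepsilon .
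$$
Hence each $\mu_0\in Y_\varepsilon$ has a distribution $\nu_0$ on $S(\mu_0)$ with $\mathcal W_p(\mu_0,\nu_0)<300R\varepsilon$. For all $\mu$ near $\mu_0$, we still have $\mathcal W_p(\mu,\nu_0)<300R\varepsilon$, and $\nu_0$ is supported on $S(\mu)$ by (b).

Take a finite cover by such neighborhoods and a subordinate Lipschitz partition of unity. Let $Q_\varepsilon(\mu)$ be the resulting mixture of the distributions $\nu_0$. It is supported on $S(\mu)$, so it has at most $K$ atoms. The error bound follows by convexity.

**The code.** For $j\in J$ and $\xi\in\bigcup_{x\in X}A(2^{-j}x)$, put
$$
w_{\xi,j}(\mu)=\lambda_{\mu,j}\big(\{x\in X:\xi\in A(2^{-j}x)\}\big).
$$
Call $(\xi,j)$ *active* if $w_{\xi,j}(\mu)>\gamma/4$. The numbers $w_{\xi,j}$ sum to at most $2L\cdot16N$, so at most $128LN/\gamma$ pairs are active.

Let $z(\mu)\in\mathbb R^M$ be the Vandermonde encoding of the vector $\big((w_{\xi,j}(\mu)-\gamma/4)_+\big)_{\xi,j}$. Here
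$$
M=2\lceil128LN/\gamma\rceil\le C\,dN^{1+\eta}\log(Nd).
$$
The code $z(\mu)$ is continuous in $\mu$ and determines the active pairs.

Suppose $(y,j)$ is heavy for $\mu$. Then some probability measure $\lambda'\le\lambda_{\mu,j}$ is supported in $B(y,2^j)$. By part 2 of Lemma 3.2,
$$
\sum_{\xi\in A(2^{-j}y)}\lambda'\big(\{x:\xi\in A(2^{-j}x)\}\big)\ge\gamma L .
$$
Each term is at most 1, and the inactive pairs contribute at most $2L\cdot\gamma/4$. Thus
$$
(\xi,j)\text{ is active for at least }\gamma L/2\text{ probes }\xi\in A(2^{-j}y). \tag{9}
$$

**The graph.** Join two sites of $X\times J$ if they have the same scale $j$ and their points are at distance at most $R2^j$. For a site $v$, let
$$
F_v=\{z(\mu):\mu\in Y_\varepsilon,\ v\text{ is heavy for }\mu\}.
$$
Heaviness is a closed condition, so $F_v$ is compact.

Suppose that some $z$ lies in $F_v$ for $n$ independent sites $v$. These sites may be heavy for different distributions. However, all these distributions have the same active pairs, so (9) holds for every one of the sites with a common active set.

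At each scale $j$, apply part 3 of Lemma 3.2 to their points multiplied by $2^{-j}$. After discarding the shared probes, at least $\gamma Ln/2-\gamma Ln/4$ distinct active pairs remain. By (2) this exceeds $128LN/\gamma$, a contradiction.

Lemma 3.3 therefore applies. Set $X_\varepsilon=X$ and
$$
S(\mu)=\{y\in X: z(\mu)\in U_{(y,j)}\text{ for some } j\}.
$$
Properties (a)–(c) hold with $K\le C(M+n)\log(M+n)\log(2n)\le C\,dN^{1+\eta}\log^3(Nd)$.

**The case $R=d$.** Put $h_j=2\sqrt d\,2^j$. Round each $x$ to the point $h_j\lfloor x/h_j+\theta(1,\dots,1)\rfloor$, where $\theta$ is uniform on $[0,1)$ and the floor is taken in each coordinate. Let $\tilde\lambda_{\mu,j}$ be the expected image of $\lambda_{\mu,j}$ under this rounding.

Let $S(\mu)$ consist of the nearest-point projections onto $\Omega$ of those grid points whose $\tilde\lambda_{\mu,j}$-mass exceeds $1/(4d+4)$ for some $j$. These points come from a fixed finite set. Property (b) holds, and (a) holds with $K=64N(d+1)$.

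Let $(y,j)$ be heavy. As $\theta$ varies, the rounding of $y$ takes at most $d+1$ values, all within $h_j\sqrt d=2d\,2^j$ of $y$. A point $x\in B(y,2^j)$ is rounded differently from $y$ with probability at most $\|x-y\|_1/h_j\le1/2$. So one of these values has mass at least $1/(2d+2)$. Projecting it onto $\Omega$ does not increase its distance from $y$, which proves (c). ∎

### A.5 Optimal rates

*Proof of Corollary 4.2.* For the upper bound, let $N=\lfloor m/(Cd\log^3m)\rfloor$ with $C$ large. If $N\ge2$, apply Theorem 4.1 with $\eta=1/\log N$, and pad the output with zeros. If $N<2$, the constant decoder $\delta_0$ has error at most 1, which suffices.

The lower bound follows the Borsuk–Ulam method of DeVore et al. (1989). Put
$$
k=\lceil(2m/d+3)^{1/s}\rceil,\qquad \ell=k^s,\qquad h=\lfloor \ell/2\rfloor,\qquad a=1/(3\sqrt s).
$$
Then $hd>m$ and $k\le10(m/d)^{1/s}$. Let $x_1,\dots,x_\ell$ be the centers of the $k^s$ equal subcubes of $[0,a]^s\subset\mathbb R^d$.

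Move each $x_i$ by at most $a/(4k)$ in $\mathbb R^d$. The uniform distribution on the resulting points belongs to $\mathcal M_s$. Indeed, $e_l=0$ for $l\ge\ell$. For $l<\ell$, a grid of $\lfloor l^{1/s}\rfloor^s$ centers gives $e_l\le\frac13l^{-1/s}+\frac a{4k}\le l^{-1/s}$.

View a unit vector $u\in\mathbb R^{hd}$ as the coefficients of a polynomial $P_u:\mathbb R\to\mathbb R^d$ of degree less than $h$. More than $\ell/2$ of the values $P_u(1),\dots,P_u(\ell)$ are nonzero. By compactness there is $\kappa>0$ such that, for every $u$, at least $\ell/2$ of them have norm at least $\kappa$. Let $\mu_u$ be uniform on the points
$$
x_i+\frac a{4k}\cdot\frac{P_u(i)}{\max\{\kappa,\|P_u(i)\|\}}.
$$
At least half of the atoms of $\mu_u$ are at distance at least $a/(2k)$ from every atom of $\mu_{-u}$. Hence $\mathcal W_p(\mu_u,\mu_{-u})\ge a/(4k)$.

Since $hd>m$, the Borsuk–Ulam theorem gives $u$ with $E(\mu_u)=E(\mu_{-u})$. Any decoder errs by at least $a/(8k)$ on one of these two inputs. ∎

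### A.6 Limits of pooling and clustering

*Proof of Theorem 4.3.* If $E$ has ratio $\alpha$, then
$$
E(\mu)=E(\nu)\ \Longrightarrow\ \mathcal W_p(\mu,\nu)\le\alpha\big(e_N(\mu)+e_N(\nu)\big). \tag{10}
$$
We work on the first coordinate axis. Fix $\delta\in(0,1)$ and an integer $\ell>(1+2/\delta)^m$. For $j=1,\dots,\ell$, put $t_j=2^{-j-2}$ and $w_j=(\varepsilon/t_j)^p$, with $\varepsilon>0$ so small that all $w_j\le1/2$. Let
$$
\mu_j=(1-w_j)\delta_0+w_j\delta_{t_j}.
$$
Its quantile function $q_j=t_j\mathbf 1_{[1-w_j,1]}$ has $L^p$-norm $\varepsilon$. For $i<j$ we have $q_i-q_j\ge t_i/2$ on $[1-w_i,1]$. Hence $\mathcal W_p(\mu_i,\mu_j)\ge\varepsilon/2$.

For $b\in[0,\infty)^\ell$ with $\|b\|_1\le2$, define a distribution $\nu_b$ as follows. For sum-pooling, let $\nu_b=\delta_0+\sum_jb_j(\mu_j-\delta_0)$. For the FSW embedding, let $\nu_b$ have quantile function $q=\sum_jb_jq_j$. In the latter case, its projection on $v$ has quantile function $v_1q(t)$ or $v_1q(1-t)$ almost everywhere, according to the sign of $v_1$. So in both cases there are vectors $a_j\in\mathbb R^m$ with
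$$
E(\nu_b)=E(\delta_0)+\sum_jb_ja_j .
$$

Equip the span of the $a_j$ with the norm $\|a\|_*=\min\{\|g\|_1:\sum_jg_ja_j=a\}$. All the $a_j$ lie in its unit ball. By comparing volumes, there are $i\ne j$ with $a_i-a_j=\sum_lg_la_l$ and $\|g\|_1\le\delta$.

Write $g=g_+-g_-$ for the positive and negative parts. Obtain $b$ by adding 1 to the $i$-th entry of $g_-$, and $b'$ by adding 1 to the $j$-th entry of $g_+$. Then $E(\nu_b)=E(\nu_{b'})$. Moreover, $\nu_b$ and $\nu_{b'}$ are within $\delta^{1/p}\varepsilon$ of the two-point distributions $\mu_i$ and $\mu_j$, respectively. Now (10) gives
$$
\tfrac12-2\delta^{1/p}\le2\alpha\delta^{1/p},
$$
which fails for small $\delta$. ∎

*Proof of Proposition 4.4.* Put $q=\lfloor d/2\rfloor$ and $M=\lceil2K/q\rceil$. It suffices to show that $\alpha\ge N/(4\pi M)$, and we may assume $M\le N$.

Identify a subspace of $\mathbb R^d$ with $\mathbb C^q$. Choose $\rho>0$ and $M$ disjoint balls $B(o_i,2\rho)\subset\Omega$. For unit vectors $v_1,\dots,v_M\in\mathbb C^q$, let $\mu_v$ be uniform on the union of the circles
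$$
C_i=\{o_i+\rho\zeta v_i:\zeta\in\mathbb C,\ |\zeta|=1\}.
$$
Placing $\lfloor N/M\rfloor$ equally spaced centers on each circle gives $e_N(\mu_v)\le2\pi\rho M/N$.

Let $\chi_i(x)=(\rho-\operatorname{dist}(x,C_i))_+$. Where $\chi_i(x)>0$, the component of $x-o_i$ in the complex line $\mathbb Cv_i$ is a nonzero multiple of $v_i$. Let $\zeta_i(x)$ be the phase of that multiple. The functions
$$
\Phi_{ij}(v)=\int\chi_i\,\zeta_i^{\,j}\,dQ(\mu_v),\qquad 1\le i\le M,\quad 1\le j\le q-1,
$$
are continuous. Multiplying $v_i$ by a unit scalar $\omega$ leaves $\mu_v$ unchanged and multiplies $\Phi_{ij}$ by $\bar\omega^{\,j}$.

Together these functions form a section of a sum of line bundles over $(\mathbb{CP}^{q-1})^M$. Its top Chern class is $\pm((q-1)!)^M\prod_ix_i^{q-1}\ne0$, where $x_i$ generates the second cohomology of the $i$-th factor. So all $\Phi_{ij}$ vanish at some $v$. For $q=1$ this holds vacuously.

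At this $v$, the functions $1,\zeta_i,\dots,\zeta_i^{q-1}$ are orthogonal with respect to the measure $\chi_i\,Q(\mu_v)$. That measure is therefore either zero or has at least $q$ atoms. It follows that at most $K/q\le M/2$ circles have an atom of $Q(\mu_v)$ at distance less than $\rho$. Thus $\mathcal W_p(\mu_v,Q(\mu_v))\ge\rho/2$, and $\alpha\ge N/(4\pi M)$. ∎
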